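# Optimal Quantization of Log-Concave Sources: Shannon's Bound Holds Only up to Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C(f,k)$ be the optimal mean-squared error of a $k$-level quantizer for a log-concave density $f$ on $\mathbb R^n$, and let $D(f,\log k)$ be Shannon's lower bound. We show that the two need not agree as $n\to\infty$. At small rates per coordinate they can differ by a constant multiple of $n$, even for isotropic densities $e^{-U}$ with $\nabla^2U$ uniformly close to the identity. At any prescribed positive rate they can differ by a constant factor, for suitable strongly log-concave densities and convex bodies, not necessarily isotropic.

The only obstruction is non-convexity of $\mathcal C(f,k)$ in $\log k$. For every log-concave $f$, every $n\ge2$ and every $\lambda>0$,

$$\min_k\big[\log k+\lambda\,\mathcal C(f,k)\big]\;\le\;\inf_R\big[R+\lambda D(f,R)\big]+C\sqrt n\,\log^{5/2}n,$$

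where $C$ is absolute. The error term is optimal up to the logarithmic factor. The counterexample is a small cubic perturbation of the Gaussian. The upper bound comes from a variance inequality applied across the log-concave cells of a quantizer.

## 1 Background

For a source $X\sim f$ in $\mathbb R^n$, the *optimal $k$-level error* and the *distortion-rate function* are

$$\mathcal C(f,k)=\min_{y_1,\dots,y_k}\mathbb E\min_i|X-y_i|^2,\qquad D(f,R)=\inf_{I(X;Y)\le R}\mathbb E|X-Y|^2 .$$

Logarithms are natural. The function $D(f,\cdot)$ is convex and non-increasing, and $\mathcal C(f,k)\ge D(f,\log k)$.

In dimension one, Baghal [1] bounds $\mathcal C(f,k)$ at finite $k$ by the high-resolution formula used in TurboQuant [2], plus an explicit remainder. The main observation there is that each cell inherits log-concavity, so its variance can be controlled. TurboQuant measures itself against Shannon's bound. We ask whether log-concavity alone lets a vector quantizer reach that bound in high dimension.

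For independent, identically distributed coordinates this is Shannon's theorem [3], and logarithmic redundancy terms are known [4, 5]. For general sources, such as non-ergodic mixtures, it can fail because information is not concentrated [6]. Bobkov and Madiman [7] proved that $-\log f(X)$ is concentrated for every log-concave $f$, which suggests a positive answer. The closest earlier results bound $D(f,R)$ itself for log-concave $f$ [8], assume low distortion [9] or spherical symmetry [10], or allow variable-length codes [11]. They do not decide the question for a fixed number of levels.

Below, $C$ and $c$ denote positive constants that may change between lines. They are absolute unless stated otherwise. A density is *isotropic* if it has mean zero and identity covariance. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

We repeatedly use stability in the quadratic Wasserstein distance:

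$$\big|\sqrt{\mathcal C(f,k)}-\sqrt{\mathcal C(g,k)}\big|\le W_2(f,g),\qquad \big|\sqrt{D(f,R)}-\sqrt{D(g,R)}\big|\le W_2(f,g).\tag{1}$$

Both follow by coupling the sources and applying the triangle inequality. The second also uses data processing.

## 2 A Linear Gap to Shannon's Bound

**Theorem 1.** *(a) For every $\delta\in(0,1)$ there are $\eta,r_0\in(0,1/10]$ with the following property. For all large $n$ there is a smooth isotropic density $f=e^{-U}$ on $\mathbb R^n$ with $\|\nabla^2U-\mathrm{Id}\|\le\delta$ everywhere, such that*

$$\mathcal C(f,k)\ge n-(2+\eta)\log k,\qquad D(f,R)\le n-(2+2\eta)R\tag{2}$$

*whenever $\log k\le r_0n$ and $0\le R\le r_0n$.*

*(b) For every $r>0$ there are $\kappa,c_r>0$ with the following property. For all large $n$ there is a smooth density $f=e^{-U}$ on $\mathbb R^n$ with $\kappa^{-1}\mathrm{Id}\preceq\nabla^2U\preceq\kappa\,\mathrm{Id}$, such that for $k=\lfloor e^{rn}\rfloor$,*

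$$\mathcal C(f,k)\ge D(f,\log k)+c_rn.$$

The total variance in (b) is at most $\kappa n$, so the gap is also a constant factor.

We first study an auxiliary source for which Gaussian calculations are exact. Its density contains a cubic interaction that helps a large codebook and is almost useless to a small one. This choice is motivated by the discontinuous transition of spherical 3-spin models [12]. No result from that theory is needed.

Let $m=\lfloor n/3\rfloor$. Choose $m\times m$ matrices $M_1,\dots,M_m$ such that $M(z)=\sum_iz_iM_i$ satisfies

$$\|M(z)\|_{\rm HS}=|z|,\qquad\|M(z)\|\le\alpha|z|,\qquad\alpha=C_0/\sqrt m,\tag{3}$$

with $C_0$ absolute. Their existence is a case of Dvoretzky's theorem [13]. To see it directly, take a linear map $\mathcal G:\mathbb R^m\to\mathbb R^{m\times m}$ with independent standard Gaussian entries. With high probability its least singular value is at least $m/2$, and a net argument gives $\|\mathcal G(z)\|\le C\sqrt m|z|$ for all $z$. Any orthonormal basis of its range then works.

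Put

$$q(a,b)=(a^{\mathsf T}M_ib)_{i\le m},\qquad S(z)=\begin{pmatrix}0&M(z)\\M(z)^{\mathsf T}&0\end{pmatrix}.$$

By (3), $|q(a,b)|\le\alpha|a||b|$. Let $A,B,G$ be independent standard Gaussian vectors in $\mathbb R^m$. For small $\beta>0$ set $s=\sqrt{1-\beta^2}$ and

$$Z=sG+\beta q(A,B),\qquad X_0=(A,B,Z).$$

Append $n-3m$ independent standard Gaussian coordinates to $X_0$, and call its density $f_0$. Orthonormality of the $M_i$ makes $f_0$ isotropic.

**Proposition 1.** *Fix a sufficiently small $\beta>0$, and let $n$ be large.*

*(i) Every probability measure $\pi$ with relative entropy $\mathrm{KL}(\pi\|f_0)=t$ has mean of norm at most $\sqrt{2t}+\alpha t$.*

*(ii) There are $\eta\in(0,1/10]$ and $r_1>0$, depending only on $\beta$, such that $D(f_0,R)\le n-(2+3\eta)R$ for $0\le R\le r_1n$.*

We prove the two parts in turn.

**Step 1: Bound the mean of a cell.** Write $\theta=(v,z,\theta')$, where $v\in\mathbb R^{2m}$, $z\in\mathbb R^m$, and $\theta'$ corresponds to the appended coordinates. For $\alpha|\theta|<1$, Gaussian integration gives

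$$\log\mathbb Ee^{\langle\theta,X_0\rangle}=\frac{s^2|z|^2+|\theta'|^2}2-\frac12\log\det(\mathrm{Id}-\beta S(z))+\frac12v^{\mathsf T}(\mathrm{Id}-\beta S(z))^{-1}v.$$

The eigenvalues of $S(z)$ are $\pm\mu_i$, where the $\mu_i$ are the singular values of $M(z)$. The determinant therefore equals $\prod_i(1-\beta^2\mu_i^2)$. Using (3) and $-\log(1-x)\le x/(1-x)$,

$$\log\mathbb Ee^{\langle\theta,X_0\rangle}\le\frac{|\theta|^2}{2(1-\alpha|\theta|)}.$$

By the variational formula for relative entropy, the mean of $\pi$ has norm at most $t/h+h/(2(1-\alpha h))$ for every $0<h<1/\alpha$. Taking $1/h=\alpha+1/\sqrt{2t}$ proves (i).

**Step 2: Construct a test channel.** Let $\bar Z=Z\mathbf 1\{|Z|\le2\sqrt m\}$. Since $|Z|\le|G|+\beta\alpha|A||B|$, Gaussian tail bounds give $\mathbb E|\bar Z|^2=m-o(1)$. Fix a small $\rho>0$, so that $\|\rho S(\bar Z)\|\le2C_0\rho\le1/2$. Given $X_0$, draw

$$Y=(Y_1,Y_2)\sim N(\nu,\Sigma),\qquad\nu=\rho(A,B),\quad\Sigma=\mathrm{Id}+\rho S(\bar Z).$$

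Reconstruct $X_0$ as $\hat X=\rho\,(Y_1,Y_2,q(Y))$, with zeros in the appended coordinates. Comparing the law of $Y$ given $X_0$ with $N(0,\mathrm{Id})$,

$$I(X_0;\hat X)\le\tfrac12\mathbb E\big[|\nu|^2-\log\det\Sigma\big]\le\tfrac32m\rho^2+Cm\rho^4=:R_1.\tag{4}$$

For the first two blocks, $\mathbb E\langle(A,B),Y\rangle=2m\rho$ and $\mathbb E|Y|^2=2m(1+\rho^2)$. For the third,

$$\mathbb E[q(Y)\mid X_0]=\rho^2q(A,B)+\rho\bar Z,\qquad\text{so}\qquad\mathbb E\langle Z,q(Y)\rangle=m(\rho+\beta\rho^2)-o(1).$$

With $S_i=S(e_i)$, the variance formula for Gaussian quadratic forms reads

$$\operatorname{Var}(q_i(Y)\mid X_0)=\tfrac12\operatorname{tr}(S_i\Sigma S_i\Sigma)+\nu^{\mathsf T}S_i\Sigma S_i\nu.$$

Here $\operatorname{tr}S_i^2=2$, and $\operatorname{tr}(S_i^2S(\bar Z))=0$ by the block structure. The first term is thus at most $1+4C_0^2\rho^2$. The second has expectation at most $3\rho^2$. Adding the squared conditional mean gives $\mathbb E|q(Y)|^2\le m(1+C\rho^2)$. Therefore

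$$n-\mathbb E|X_0-\hat X|^2=2\mathbb E\langle X_0,\hat X\rangle-\mathbb E|\hat X|^2\ge m(3\rho^2+2\beta\rho^3-C\rho^4)-o(1).\tag{5}$$

Take $\rho=c\beta$ with $c$ small, and $\eta=\beta\rho/5$. Then (5) is at least $(2+3\eta)R_1$. Convexity of $D(f_0,\cdot)$ and $D(f_0,0)=n$ give (ii). □

**Proof of Theorem 1(a).** Take an optimal quantizer for $f_0$ with $k\ge2$ levels. Let $T$ be minus the logarithm of the probability of the cell containing $X_0$. Then

$$\mathbb ET\le\log k,\qquad\mathbb P(T>\log k+x)\le e^{-x}\quad(x\ge0),\tag{6}$$

so $\|T\|_2\le\log k+\sqrt2\le4\log k$. The law of $X_0$ conditioned on its cell has relative entropy $T$. Also, $n-\mathcal C(f_0,k)$ is the mean squared norm of the centroid. Proposition 1(i) yields

$$n-\mathcal C(f_0,k)\le\big(\sqrt{2\log k}+4\alpha\log k\big)^2.$$

Choose $r_0\le\min(r_1,1/10)$ so small that

$$(\sqrt{2R}+4\alpha R)^2\le(2+\eta/2)R\qquad\text{for }R\le r_0n.\tag{7}$$

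Then $f_0$ satisfies (2) with room to spare.

It remains to make the source log-concave. We have $f_0=(2\pi)^{-n/2}s^{-m}e^{-|x|^2/2-P(x)}$, where

$$P=\frac{\beta^2|z|^2-2\beta\langle z,q(a,b)\rangle+\beta^2|q(a,b)|^2}{2s^2}.$$

On $\{|x|^2\le3n\}$, (3) gives $|P|\le C\beta n$, $|\nabla P|\le C\beta\sqrt n$ and $\|\nabla^2P\|\le C\beta$. Fix a smooth function $0\le\chi\le1$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define $\tilde f$ by replacing $P$ with $\chi(|x|^2/n)P$. The Hessian of $-\log\tilde f$ is within $C\beta$ of the identity everywhere.

The functions $\tilde f$ and $f_0$ agree on $\{|x|^2\le2n\}$. Outside this ball, $\tilde f$ is at most $e^{C\beta n}$ times the standard Gaussian density. Moreover $|X_0|\le|\xi|+\beta\alpha|\xi|^2$, where $\xi$ is the standard Gaussian vector from which $X_0$ was built. Hence, for small $\beta$,

$$\int(1+|x|^2)\,|\tilde f-f_0|\le e^{-cn}.$$

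Normalize $\tilde f$ and make it isotropic by an affine map that is exponentially close to the identity. Call the result $f$. It satisfies the Hessian bound if $\beta\le c\delta$. The inequality $W_2^2(g,g')\le2\int|x|^2|g-g'|$ gives $W_2(f,f_0)\le e^{-cn}$.

Now (1) transfers the first bound in (2) for $k\ge2$, and the case $k=1$ is trivial. It also transfers the second bound at $R=r_0n$. Convexity gives the remaining values of $R$. □

**Proof of Theorem 1(b).** We add a Gaussian block that absorbs most of the rate. Fix $\delta=1/2$, take $X_0$ in dimension $n_1=\lfloor n/2\rfloor$, and put $n_2=n-n_1$. Write

$$D_0=D(f_0,\cdot),\qquad\varepsilon=\min(r,r_0),\qquad R'=\varepsilon n_1,\qquad R''=\log k-R'.$$

Let $-1/\lambda$ be a subgradient of $D_0$ at $R'$. The entropy of $X_0$ is that of a standard Gaussian plus $m\log s$, so the Shannon lower bound gives $D_0(R')\ge n_1/2$. The Gaussian upper bound gives $D_0(n_1)\le e^{-2}n_1$. By convexity, $1/3\le1/\lambda\le1/\varepsilon$.

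Let $G'\sim N(0,\sigma^2\mathrm{Id}_{n_2})$ be independent of $X_0$, with $\sigma^2=e^{2R''/n_2}/(2\lambda)$. This variance is bounded above and below in terms of $r$. The distortion-rate function of $G'$ is $g(t)=n_2\sigma^2e^{-2t/n_2}$, and $g'(R'')=-1/\lambda$. We use the same formula for negative $t$. At rate $\log k$, the pair $(X_0,G')$ has Shannon distortion at most

$$D^*=D_0(R')+g(R'').$$

Take an optimal $k$-level quantizer for the pair. Let $\iota$ be the cell index, and let $\Delta_0,\Delta_1$ be the errors on the two blocks. Define $T$ as in (6). Let $t$ and $t'$ be the relative entropies of the conditional laws of $X_0$ and $G'$ given $\iota$, with respect to their unconditional laws. Independence gives $t+t'\le T$. Put

$$\zeta=\mathbb E\Big[\frac{|G'|^2}{2\sigma^2}-\frac{n_2}2\,\Big|\,\iota\Big],\qquad\tau=T-t-\zeta.$$

Then $\mathbb E\zeta=0$ and $\|\zeta\|_2\le\sqrt n$. Since the Gaussian maximizes entropy at given variance, the total variance of $G'$ given $\iota$ is at least $g(t'-\zeta)\ge g(\tau)$. Also $\mathbb Et=I(X_0;\iota)$. Thus

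$$\Delta_0\ge D_0(\mathbb Et),\qquad\Delta_1\ge\mathbb Eg(\tau),\qquad\mathbb Et+\mathbb E\tau\le R'+R''.$$

Use the supporting line of $D_0$ at $R'$ and expand $g$ at $R''$. With $\varphi(x)=e^{-x}-1+x$, this gives

$$\Delta_0+\Delta_1-D^*\ge\frac{n_2}{2\lambda}\,\mathbb E\,\varphi\Big(\frac{2(\tau-R'')}{n_2}\Big).\tag{8}$$

Suppose that the left side is $o(n)$ along a subsequence. Jensen's inequality gives $\mathbb E\tau=R''+o(n)$, and hence $\Delta_1\ge g(R'')-o(n)$. Since $\varphi(x)\ge x^2/2$ for $x\le0$, we also get $\|(R''-\tau)_+\|_2=o(n)$. Now

$$0\le t\le R'+(T-\log k)_++(R''-\tau)_++|\zeta|,$$

so $\|t\|_2\le R'+o(n)$. Proposition 1 and (7) give

$$\Delta_0\ge n_1-(2+\eta/2)R'-o(n)\ge D_0(R')+2\eta R'-o(n).$$

This contradicts the supposition. The left side of (8) is therefore at least $c_rn$ for large $n$. Finally, replace $f_0$ by the density from part (a) and apply (1). □

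## 3 A Direct Upper Bound at Every Slope

For $\lambda>0$ define

$$\Psi_f(\lambda)=\min_{k\ge1}\big[\log k+\lambda\,\mathcal C(f,k)\big],\qquad\Phi_f(\lambda)=\inf_{R\ge0}\big[R+\lambda D(f,R)\big].$$

**Theorem 2.** *Let $n\ge2$ and $E_n=C\sqrt n\log^{5/2}n$. For every log-concave density $f$ on $\mathbb R^n$ and every $\lambda>0$,*

$$\Phi_f(\lambda)\le\Psi_f(\lambda)\le\Phi_f(\lambda)+E_n.\tag{9}$$

*Consequently, the lower convex envelope $\bar{\mathcal C}(f,\cdot)$ of the points $(\log k,\mathcal C(f,k))$ satisfies*

$$D(f,R)\le\bar{\mathcal C}(f,R)\le D(f,R-E_n)\qquad(R\ge E_n).$$

The left inequality in (9) is immediate. The consequence follows from $\bar{\mathcal C}(f,R)=\sup_\lambda(\Psi_f(\lambda)-R)/\lambda$.

The error $E_n$ depends on neither the covariance nor the resolution. Concentration of measure for $f$ itself would give an error that grows with $\lambda\|\operatorname{Cov}X\|$, so we work inside the cells, as in [1].

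Log-concavity is preserved by marginals and by conditioning on convex sets. Moments of any two fixed orders $p\ge1$ of a seminorm of a log-concave vector are comparable, by Borell's lemma. We also use four published results. In the first three, $\mu$ is a log-concave probability measure with a density on $\mathbb R^n$, and test functions are locally Lipschitz and square integrable.

* **(A)** (Klartag [14].) For $n\ge2$, $\operatorname{Var}_\mu g\le C\log n\,\|\operatorname{Cov}\mu\|\int|\nabla g|^2d\mu$.
* **(B)** (Barthe and Klartag [15].) If every $\partial_ah$ lies in $L^2(\mu)$ and has mean zero, then $\operatorname{Var}_\mu h\le\sum_a\|\partial_ah\|_{H^{-1}}^2$. Here $\|\psi\|_{H^{-1}}=\sup\{\int\psi g\,d\mu:\int|\nabla g|^2d\mu\le1\}$.
* **(C)** (Lovász and Vempala [16].) If $\mu$ is isotropic, its density is at most $(2^8\sqrt n)^n$.
* **(D)** (Li and El Gamal [11].) Any pair $(X,Y)$ with $I=I(X;Y)<\infty$ can be realized with $Y$ a function of $X$ and of a variable $\Xi$ independent of $X$, so that $H(Y\mid\Xi)\le I+\log(1+I)+C$.

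By scaling, take $\lambda=1$ and write $\Phi=\Phi_f(1)$. By (1), we may assume that $f$ has compact support. We may also assume that $n$ exceeds any fixed constant, by appending coordinates of vanishing variance. Set

$$L=\log n,\qquad w=\sqrt n\,L^{3/2}\le n.$$

We start from a variable-length code, in the Lagrangian form of [17], and force its lengths into successively smaller windows. A *code* is a finite list of words $(y_i,\ell_i)\in\mathbb R^n\times\mathbb Z$ with $\sum_ie^{-\ell_i}\le1$. For a *window* $W=\{a,\dots,b\}$ of integers, define

$$\omega_W(\ell)=\min\{e^{(\ell-b)_+/w},n^{10}\},\qquad\theta_W(\ell)=\operatorname{dist}(\ell,W)+w(\omega_W(\ell)-1).$$

We also allow $W=\mathbb Z$, with $\omega_W=1$ and $\theta_W=0$. Since $w(e^{1/w}-1)\le2$,

$$\text{replacing }\ell\text{ by }\ell+1\text{ raises }\ell+\theta_W(\ell)\text{ by at most }4\omega_W(\ell).\tag{10}$$

The *cost* of a code for $W$ is

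$$j(x)=\min_i\big[\ell_i+\theta_W(\ell_i)+|x-y_i|^2\big].$$

Ties go to the least index, so the cells are convex. Write $\ell,\theta,\omega$ for the values at the word selected by $X$, and $d$ for the squared error. Thus $j=\ell+\theta+d$. The mean length is at least the entropy of the selected word, so $\mathbb E(\ell+d)\ge\Phi$. Put

$$J(W)=\inf_{\text{codes}}\mathbb Ej,\qquad u(W)=1+\frac{J(W)-\Phi}w\ge1.$$

**Proposition 2.** *There is an integer $r$ with $u(\{r\})\le C$.*

The proof has three steps.

**Step 1: Bound the variance of the cost.** The next lemma controls a global fluctuation using only the covariances of individual cells.

**Lemma 1.** *Suppose that each cell of probability $p_i>0$ has centroid $y_i$, and let $\Sigma_i$ be its conditional covariance. Then*

$$\operatorname{Var}j\le CL\sum_ip_i\|\Sigma_i\|\operatorname{tr}\Sigma_i.$$

*Proof.* The function $j$ is locally Lipschitz, and $\nabla j=2(x-y_i)$ almost everywhere on cell $i$. This gradient has mean zero on each cell. Apply (A) on each cell, then Cauchy–Schwarz across cells:

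$$\mathbb E[g\,\partial_aj]=2\sum_ip_i\operatorname{Cov}_i(X_a,g)\le\Big(CL\sum_ip_i\|\Sigma_i\|(\Sigma_i)_{aa}\Big)^{1/2}\big(\mathbb E|\nabla g|^2\big)^{1/2}.$$

This bounds $\|\partial_aj\|_{H^{-1}}$. Sum the squares over $a$ and use (B). □

**Lemma 2.** *For every window $W$, with $u=u(W)$, there is a code such that*

$$\mathbb Ej\le J(W)+1,\qquad\mathbb E\omega\le2u,\qquad\mathbb Ed\le Cnu,\qquad\sqrt{\operatorname{Var}j}\le Cwu/L.\tag{11}$$

*For $W=\mathbb Z$ it also satisfies $\mathbb Ed^2\le Cn^2$.*

*Proof.* Let $\epsilon=(1+\operatorname{diam}\operatorname{supp}f)^{-4}$, and take a code with $\mathbb Ej\le J(W)+\epsilon$. Projecting its points onto the convex support does not raise the cost. Keep the lengths fixed and minimize over points in the support. The minimum is attained, and Lemma 1 applies to the minimizer. Also $\mathbb E\theta\le\mathbb Ej-\Phi\le wu$, which gives $\mathbb E\omega\le2u$.

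We next bound the cell covariances by splitting. Let $v$ be a top unit eigenvector of $\Sigma_i$, and let $h$ be the conditional mean of $|\langle X-y_i,v\rangle|$ on cell $i$. Replace $y_i$ by the two points $y_i\pm hv$, each with length $\ell_i+1$. The result is still a code. The conditional error falls by $h^2\ge c\|\Sigma_i\|$, and the other terms rise by at most $4\omega_W(\ell_i)$.

For a suitable $C$, splitting a cell with $\|\Sigma_i\|>C\omega_W(\ell_i)$ therefore saves at least $p_i$. All such cells can be split at once, so their total probability is at most $\epsilon$. By the choice of $\epsilon$, they contribute at most $1$ to each of $\mathbb Ed$, $\mathbb Ed^2$ and the sum in Lemma 1. It follows that

$$\mathbb Ed\le Cnu,\qquad\operatorname{Var}j\le CL\,(1+\mathbb E[\omega d]).\tag{12}$$

For $W=\mathbb Z$ this proves (11), since $\sqrt{nL}=w/L$. Moment comparison in each cell gives $\mathbb Ed^2\le Cn^2$.

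Now let $W=\{a,\dots,b\}$. From $\ell\le b+\theta$ we get $\mathbb Ej-b\le2\mathbb E\theta+\mathbb Ed\le C_1nu$. Wherever $\omega>1$ we have $\ell>b$, and hence

$$w(\omega-1)+d\le|j-\mathbb Ej|+C_1nu.$$

If $|j-\mathbb Ej|\le C_1nu$, this gives $d\le2C_1nu$. Otherwise the arithmetic-geometric mean inequality gives $w(\omega-1)d\le(j-\mathbb Ej)^2$. So in all cases

$$(\omega-1)d\le2C_1nu\,\omega+(j-\mathbb Ej)^2/w.$$

Substituting into (12) gives $\operatorname{Var}j\le CLnu^2+(CL/w)\operatorname{Var}j$. For large $n$ the last term can be absorbed into the left side. □

**Step 2: Halve the window.**

**Lemma 3.** *If a finite window $W$ is divided into two adjacent windows $W^1<W^2$, then $\min_su(W^s)\le(1+C/L)\,u(W)$.*

*Proof.* Take the codes from Lemma 2 for $W,W^1,W^2$. Denote their quantities by $j,\omega,u$ and by $j_s,\omega_s,u_s$. Say that a word of the code for $W$ has type 1 if its length is at most $\max W^1$, and type 2 otherwise. On words of type $s$ we have $\theta_W=\theta_{W^s}$ and $\omega_W=\omega_{W^s}$. Let $F_s$ be the event that $X$ selects a word of type $s$.

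Add the words of type $s$ to the code for $W^s$, and increase all lengths by one. This gives a code. By (10), its cost for $W^s$ is at most

$$j_s-(j_s-j)_+\mathbf 1_{F_s}+4(\omega_s+\omega).$$

Its mean cost is at least $J(W^s)\ge\mathbb Ej_s-1$. Therefore

$$\mathbb E\big[(j_s-j)_+\mathbf 1_{F_s}\big]\le1+8(u_s+u).$$

By the inequalities of Markov and Chebyshev, there is a point at which all five of the following bounds hold:

$$j\le\mathbb Ej+\frac{Cwu}L,\qquad j_s\ge\mathbb Ej_s-\frac{Cwu_s}L,\qquad(j_s-j)_+\mathbf 1_{F_s}\le C(u_s+u)\qquad(s=1,2).$$

This point belongs to some $F_s$. For that $s$, chaining the bounds gives $J(W^s)\le J(W)+Cw(u+u_s)/L$. Equivalently, $u_s\le u+C(u+u_s)/L$. □

**Step 3: Find a starting window.** We first show that $J(\mathbb Z)\le\Phi+CL$. Write $|\cdot|_1$ for the $\ell^1$ norm. Gibbs' inequality shows that every random $N\in\mathbb Z^n$ satisfies

$$H(N)\le t\,\mathbb E|N|_1+n\log\frac{1+e^{-t}}{1-e^{-t}}\qquad(t>0).\tag{13}$$

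Choose $Y$ with $I(X;Y)+\Delta\le\Phi+1$, where $\Delta=\mathbb E|X-Y|^2$. Let $N$ be $X-Y$ rounded to $\mathbb Z^n$. The reconstruction $Y+N$ has error at most $n/4$ and information at most $I(X;Y)+H(N)$. Using (13) with $t=1$ gives $\Delta\le1+\sqrt{n\Delta}+2n$, so $\Delta\le Cn$.

Let $V(x)\in\mathbb Z^n$ index a shifted grid of cubes of side $n^2$. Averaging over shifts shows that some shift has $\mathbb E|V(X)-V(Y)|_1\le C/n$. Write $V=V(X)$. Then (13) with $t=L$ gives $H(V\mid Y)\le C$. Let $\Phi_v$ be the value of $\Phi$ for the source conditioned on $V=v$. Then $\Phi_v\le n^5$, and

$$H(V)+\mathbb E\Phi_V\le H(V)+I(X;Y\mid V)+\Delta=I(X;Y)+H(V\mid Y)+\Delta\le\Phi+C.$$

Apply (D) to a nearly optimal channel in each cube, and fix a value of $\Xi$ that is no worse than average. Together these give a quantizer with countably many levels whose entropy plus error is at most $\Phi+CL$. Give a level of probability $p$ the length $\lceil-\log p\rceil$. Passing to finite subcodes by monotone convergence proves $J(\mathbb Z)\le\Phi+CL$.

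The code from Lemma 2 for $W=\mathbb Z$ therefore satisfies

$$\mathbb E(\ell-\mathbb Ej)^2\le2\operatorname{Var}j+2\mathbb Ed^2\le Cn^2.$$

Let $W^0$ be a window containing all integers within $n^6$ of $\mathbb Ej$, whose size is a power of two and at most $Cn^6$. Then

$$\mathbb E\theta_{W^0}(\ell)\le Cn^2\,(n^{-6}+wn^{10}n^{-12})\le Cw,$$

so $u(W^0)\le C$. At most $CL$ applications of Lemma 3 reduce $W^0$ to a single integer. They multiply $u$ by at most $(1+C/L)^{CL}\le C$. This proves Proposition 2. □

To fix the number of levels we must discard the long words. We replace them using a scalar compander.

**Lemma 4.** *A real log-concave variable of variance $\sigma^2$ has, for every $k\ge1$, a quantizer with at most $k$ levels and $L^4$ error at most $C\sigma/k$.*

*Proof.* Assume that the variable $\xi$ has mean zero and variance one. Round $\arctan\xi$ toward zero to a multiple of $2\pi/k$, and apply $\tan$. At most $k$ values occur. The error is at most $2\pi(1+\xi^2)/k$, and $\mathbb E\xi^8\le C$. □

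**Proof of Theorem 2.** Take the code from Lemma 2 for the window $\{r\}$ of Proposition 2. Since $\ell+\theta\ge r$,

$$r+\mathbb Ed\le\Phi+Cw.$$

Let $\mathcal B$ be the set of its points with length at most $r+10wL$. Then $\log|\mathcal B|\le r+10wL$. On the event $F$ that a longer word is selected, $\omega=n^{10}$. Hence $\mathbb P(F)\le Cn^{-10}$. Since $\mathbb Ed\le Cn$, the source lies within distance $C\sqrt n$ of $\mathcal B$ with probability at least $1/2$.

Use the principal axes of $X$ as coordinates, with standard deviations $\sigma_1\ge\dots\ge\sigma_n$. Let $p$ be the number of indices with $\sigma_i\ge n^2$. Apply (C) to the marginal on the first $p$ coordinates, after rescaling. This gives

$$\frac12\le\frac{|\mathcal B|\,(Cn)^p}{\sigma_1\cdots\sigma_p},\qquad\text{so}\qquad\prod_{i\le p}\frac{\sigma_i}{n^2}\le2|\mathcal B|.$$

Quantize coordinate $i$ by Lemma 4 with $\max(1,\lfloor\sigma_i/n^2\rfloor)$ levels. The product codebook $\mathcal B'$ has at most $2|\mathcal B|$ points, and $\|\operatorname{dist}(X,\mathcal B')^2\|_2\le Cn^5$. Use $\mathcal B'$ on $F$ and $\mathcal B$ elsewhere. By Cauchy–Schwarz,

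$$\Psi_f(1)\le\log(3|\mathcal B|)+\mathbb Ed+Cn^5\,\mathbb P(F)^{1/2}\le\Phi+CwL.$$

Since $wL=\sqrt n\log^{5/2}n$, this is (9). □

Theorem 2 recovers Shannon's theorem wherever the limiting curve is strictly convex. It also limits the loss at all other rates.

**Corollary 1.** *(a) Let $f_n$ be log-concave on $\mathbb R^n$. Suppose that $D(f_n,rn)/n$ converges on an open interval of positive rates to a finite, strictly convex function $D_\infty(r)$. Then $\mathcal C(f_n,\lfloor e^{rn}\rfloor)/n\to D_\infty(r)$ on that interval.*

*(b) For every log-concave $f$ on $\mathbb R^n$, $n\ge2$, we have $\mathcal C(f,k)\le D(f,R)$ whenever $\log k\ge R+Cn$.*

*Proof.* (a) Fix $r'<r$ in the interval, and let $-1/\lambda$ be a subgradient of $D_\infty$ at $r'$. Let $k_n$ attain $\Psi_{f_n}(\lambda)$. By (9), $(\log k_n)/n$ minimizes the convex function $t\mapsto t+\lambda D(f_n,tn)/n$ up to $o(1)$. Strict convexity of the limit forces $(\log k_n)/n\to r'$. Then (9) gives $\limsup\mathcal C(f_n,k_n)/n\le D_\infty(r')$, and $k_n\le e^{rn}$ for large $n$. Let $r'\uparrow r$. The matching lower bound is Shannon's.

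(b) Take $\lambda=n/D(f,R)$, let $k_0$ attain $\Psi_f(\lambda)$, and put $t=\mathcal C(f,k_0)/D(f,R)$. By (9), $\log k_0+nt\le R+Cn$. Inside each Voronoi cell, apply Lemma 4 to every coordinate with $\lceil C\sqrt t\rceil$ levels. The error becomes at most $D(f,R)$, and the rate grows by at most $n(t+C)$. □

By (2), the term $Cn$ in part (b) cannot be replaced by $o(n)$.

## 4 Application to convex bodies

We end by transferring Theorem 1 to uniform densities. The same examples show that the power of $n$ in Theorem 2 is correct.

**Theorem 3.** *(a) For every $r>0$ and all large $n$, there is a convex body in $\mathbb R^n$ whose uniform density $f$ satisfies $\mathcal C(f,k)\ge(1+c_r)D(f,\log k)$ at $k=\lfloor e^{rn}\rfloor$. Here $c_r>0$ depends only on $r$.*

*(b) For all large $n$ there are a log-concave density $g$ on $\mathbb R^n$ and a slope $\lambda>0$ with $\Psi_g(\lambda)\ge\Phi_g(\lambda)+c\sqrt n$.*

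*Proof.* (a) Let $e^{-U}$ be a density from either part of Theorem 1, so that $\kappa^{-1}\mathrm{Id}\preceq\nabla^2U\preceq\kappa\,\mathrm{Id}$ for a fixed $\kappa$. The Poincaré inequality and integration by parts give

$$\operatorname{Var}U\le\kappa\,\mathbb E|\nabla U|^2=\kappa\,\mathbb E\operatorname{tr}\nabla^2U\le\kappa^2n.$$

The set $K=\{U\le\mathbb EU+2\kappa\sqrt n\}$ is a convex body. By Chebyshev's inequality, its volume is at least $\frac34\exp(\mathbb EU-2\kappa\sqrt n)$. Its uniform density $f$ therefore satisfies

$$\mathrm{KL}(f\|e^{-U})\le4\kappa\sqrt n+\log(4/3).$$

Talagrand's inequality for strongly log-concave measures [18] states that $W_2^2(f,e^{-U})\le2\kappa\,\mathrm{KL}(f\|e^{-U})$. By (1), passing from $e^{-U}$ to $f$ changes $\mathcal C$ and $D$ by $O(n^{3/4})$, uniformly in $k$ and $R$. Theorem 1(b) now gives (a).

(b) Apply this construction to Theorem 1(a) with $\delta=1/2$, and let $X$ be uniform on $K$. Then (2) holds for $f$ up to $o(n)$, and $\mathbb E|X|^2=n+o(n)$.

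We first locate a jump in the optimal number of levels. For $\lambda\in[r_0/4,5]$, (9) shows that any $k$ attaining $\Psi_f(\lambda)$ has $\mathcal C(f,k)-D(f,\log k)=o(n)$. By (2), such a $k$ is either *small*, with $\log k<r_0n/2$, or *large*, with $\log k>r_0n$.

At $\lambda=r_0/4$, comparison with $k=1$ shows that every minimizer is small. At $\lambda=5$, a small $k$ costs at least $5n/2$. On the other hand, (9) and the Gaussian upper bound at $R=n$ give $\Psi_f(5)\le(1+5e^{-2}+o(1))n$. So every minimizer there is large.

Only finitely many $k$ compete on this interval of slopes. By continuity, some $\lambda$ in it has both a small minimizer $k_-$ and a large minimizer $k_+$. Let $Q_\pm$ be the corresponding optimal quantizers and $\mathcal C_\pm$ their errors. Then

$$\lambda(\mathcal C_--\mathcal C_+)=\log k_+-\log k_-\ge r_0n/2.\tag{14}$$

Now let $\Theta>0$ be independent of $X$, with $(n+1)\Theta^2\sim\chi^2_{n+1}$. The joint density of $(\Theta,\Theta X)$ is proportional to $e^{-(n+1)t^2/2}\mathbf 1\{t>0,\ x\in tK\}$, which is log-concave. Hence the density $g$ of $\Theta X$ is log-concave. Conditioning on $\Theta$ and using $\mathbb E\Theta^2=1$ gives $\mathcal C(g,k)\ge\mathcal C(f,k)$ for all $k$. Thus $\Psi_g(\lambda)\ge\Psi_f(\lambda)$.

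A test channel can choose its rate according to $\Theta$. Reconstruct $\Theta X$ as $Q_+(X)$ if $\Theta>1$ and as $Q_-(X)$ otherwise. The mutual information is at most $\log2+\mathbb E\log k_\pm$, where the sign is now random. By the centroid property, the error is at most

$$\mathbb E[\Theta^2\mathcal C_\pm]+\mathbb E(\Theta-1)^2\,\mathbb E|X|^2\le\mathbb E[\Theta^2\mathcal C_\pm]+C.$$

Both quantizers satisfy $\log k_\pm+\lambda\mathcal C_\pm=\Psi_f(\lambda)$, so

$$\Phi_g(\lambda)\le\Psi_f(\lambda)-\lambda(\mathcal C_--\mathcal C_+)\,\mathbb E(\Theta^2-1)_++C.$$

The central limit theorem gives $\mathbb E(\Theta^2-1)_+\ge c/\sqrt n$. Together with (14), this proves (b). □

Over log-concave sources, the worst-case rate loss of a fixed-size codebook is therefore of order $n$ at a prescribed distortion. At a prescribed slope it lies between $c\sqrt n$ and $C\sqrt n\log^{5/2}n$. We have not determined whether a logarithmic factor is needed, or whether the examples in Theorem 1(b) can be made isotropic at large rates.

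## References

[1] S. Baghal, A direct upper bound on optimal scalar quantization error, note, March 2026.

[2] A. Zandieh, M. Daliri, M. Hadian, and V. Mirrokni, TurboQuant: Online vector quantization with near-optimal distortion rate, *arXiv:2504.19874*, 2025.

[3] C. E. Shannon, Coding theorems for a discrete source with a fidelity criterion, *IRE National Convention Record*, part 4, 142–163, 1959.

[4] Z. Zhang, E.-H. Yang, and V. K. Wei, The redundancy of source coding with a fidelity criterion. I. Known statistics, *IEEE Transactions on Information Theory*, 43(1):71–91, 1997.

[5] Y. Fan, Exact redundancy under average and almost-sure distortion constraints, *arXiv:2611.19729*, 2026.

[6] Y. Steinberg and S. Verdú, Simulation of random processes and rate-distortion theory, *IEEE Transactions on Information Theory*, 42(1):63–86, 1996.

[7] S. Bobkov and M. Madiman, Concentration of the information in data with log-concave distributions, *Annals of Probability*, 39(4):1528–1543, 2011.

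[8] A. Marsiglietti and V. Kostina, A lower bound on the differential entropy of log-concave random vectors with applications, *Entropy*, 20(3):185, 2018.

[9] V. Kostina, Data compression with low distortion and finite blocklength, *IEEE Transactions on Information Theory*, 63(7):4268–4285, 2017.

[10] L. Pronzato and A. Zhigljavsky, Non-asymptotic quantisation of spherically symmetric distributions, *arXiv:2605.12568*, 2026.

[11] C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Transactions on Information Theory*, 64(11):6967–6978, 2018.

[12] A. Crisanti and H.-J. Sommers, The spherical p-spin interaction spin glass model: the statics, *Zeitschrift für Physik B*, 87:341–354, 1992.

[13] T. Figiel, J. Lindenstrauss, and V. D. Milman, The dimension of almost spherical sections of convex bodies, *Acta Mathematica*, 139:53–94, 1977.

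[14] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica*, Paper 4, 2023.

[15] F. Barthe and B. Klartag, Spectral gaps, symmetries and log-concave perturbations, *Bulletin of the Hellenic Mathematical Society*, 64:1–31, 2020.

[16] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures & Algorithms*, 30(3):307–358, 2007.

[17] P. A. Chou, T. Lookabaugh, and R. M. Gray, Entropy-constrained vector quantization, *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37(1):31–42, 1989.

[18] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *Journal of Functional Analysis*, 173(2):361–400, 2000.
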